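# SCALE: Small Counts Answered with Little Error under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the private release of $K$ counting queries on a domain of size $N$, where each answer may be off by a factor $1\pm\zeta$ plus an additive term $\alpha$. Ghazi et al. (2025) obtained polylogarithmic $\alpha$ under approximate differential privacy. Under pure differential privacy their bound grows as the square root of the number of records $n$, and they left the gap open. We show that the optimal additive term under pure $\varepsilon$-differential privacy is $\Theta(\log N\log K/(\varepsilon\zeta))$, with *no dependence on $n$*. The upper bound holds for every workload and produces synthetic data. The lower bound holds in the usual high-dimensional regime. We also give a purely private algorithm that runs in time polynomial in $N,K,n$ and answers adaptively chosen queries, at the price of additional logarithmic factors.

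## 1 Introduction

Much of data analysis reduces to counting. An epidemiologist counts the patients who share a genotype and a diagnosis. An auditor counts the mistakes that a classifier makes within each demographic group. When the records describe people, such analyses face two requirements at once:

- **Requirement 1.** The published counts must protect every individual, even when the queries are numerous and overlap heavily.
- **Requirement 2.** Small counts must remain meaningful. An error of a thousand is harmless on a count of a million and ruinous on a count of fifty.

Requirement 1 is the subject of differentially private query release (Dwork et al., 2006; Blum et al., 2013; Hardt & Rothblum, 2010). Exponentially many queries can be answered privately, but the error is then polynomial in the number of records. That error is charged to rare and common events alike.

Requirement 2 is well understood without privacy. A random subsample preserves each count up to a small multiplicative factor and an additive term set by the sampling rate. Relative deviation bounds of this kind underlie fast rates in learning theory (Li et al., 2001). Ghazi et al. (2025) showed that a comparable guarantee is possible if privacy is allowed to fail with a small probability $\delta$. This leaves the following question:

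> **Can arbitrary counting queries be released under pure differential privacy with small relative error and only polylogarithmic additive error?**

## 2 Preliminaries

Let $\mathcal X$ be a domain of size $N\ge2$. A dataset is a histogram $h\in\mathbb Z_{\ge0}^{\mathcal X}$. A query is a function $f:\mathcal X\to[0,1]$, and its value is $\langle f,h\rangle=\sum_x f(x)h_x$. A subscript, as in $\langle f,h\rangle_Y$, restricts the sum to $Y\subseteq\mathcal X$. Products and exponentials of vectors are coordinatewise. Throughout, $\varepsilon,\zeta\in(0,1]$ and $\beta\in(0,1/2]$.

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if, whenever $\|h-h'\|_1=1$, every event $E$ satisfies
$$\Pr[\mathcal M(h)\in E]\le e^\varepsilon\Pr[\mathcal M(h')\in E]+\delta .$$
It is $\varepsilon$-DP, or *purely* private, if $\delta=0$.

Defining adjacency by replacement of a record changes $\varepsilon$ by at most a factor of two. In the interactive setting an analyst picks each query after seeing the earlier answers, and Definition 1 must hold for the transcript with every analyst. We use basic composition, post-processing and the Laplace mechanism as in Dwork & Roth (2014).

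**Definition 2.** A mechanism is $(\zeta,\alpha,\beta)$-accurate if, for every $h$, with probability at least $1-\beta$ all of its answers $a_f$ satisfy
$$|a_f-\langle f,h\rangle|\le\zeta\langle f,h\rangle+\alpha .$$
It produces *synthetic data* if $a_f=\langle f,\hat h\rangle$ for a released $\hat h\in\mathbb R_{\ge0}^{\mathcal X}$.

Both of our algorithms measure a positive vector $g$ by its Poisson log-likelihood
$$\Psi(g)=\sum_x\psi_x(g_x),\qquad \psi_x(t)=h_x\ln t-t .$$
The standard multiplicative weights calculation takes the following form.

**Lemma 1.** For every $v$ with entries in $[0,1]$ and every $|\theta|\le1$,
$$\Psi(ge^{\theta v})-\Psi(g)\ge\theta\langle v,h-g\rangle-\theta^2\langle v,g\rangle .$$

*Proof.* The left side equals $\theta\langle v,h\rangle-\sum_xg_x(e^{\theta v(x)}-1)$. Use $e^a\le1+a+a^2$ for $|a|\le1$, and $v(x)^2\le v(x)$. ∎

### 2.1 Private Query Release

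Consider $K$ queries, $n$ records and constant $\beta$. For purely additive error under pure DP, Blum et al. (2013) and Hardt et al. (2012) obtain $O(n^{2/3}(\log N\log K/\varepsilon)^{1/3})$. Nikolov & Ullman (2021) asked whether this can be improved to
$$O\Big(\sqrt{n\log N\log K/\varepsilon}\Big), \tag{1}$$
which matches a lower bound of Hardt (2011). Fitzsimons (2026) proved that it can, by discounting likelihoods over nearby datasets. Zou (2026) approaches the same problem by smoothing the input with Laplace noise.

General workloads with relative error were studied by Ghazi et al. (2025). Their algorithm PREM achieves
$$\alpha=\tilde O\Big(\frac{(\log n\,\log(1/\delta))^{3/2}\sqrt{\log N}\,\log K}{\varepsilon\zeta}\Big) \tag{2}$$
under $(\varepsilon,\delta)$-DP. Under $\varepsilon$-DP it achieves $\alpha=\tilde O(\sqrt{n\log N\log K/(\varepsilon\zeta^2)}+1/\varepsilon)$, and the authors point out that this does not match their lower bound. The latter guarantee is no better than (1). To our knowledge, then, relative error was not known to give any benefit for general workloads under pure DP.

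The obstacle is the length of the output. An accurate answer may have to identify on the order of $n/\alpha$ separate groups of records. The usual analysis of the exponential mechanism pays for the description length of its output, as do generic conversions from approximate to pure DP. These routes therefore lead to $\alpha\gtrsim n/\alpha$. Further background appears in Appendix A.1.

## 3 Results

Our main contribution is to determine the optimal additive term under pure DP.

| Row | Result | Privacy | Additive term $\alpha$ | Queries | Time poly$(N,K,n)$ |
|---|---|---|---|---|---|
| 1 | Ghazi et al. (2025) | pure | $\tilde O\big(\sqrt{n\log N\log K/(\varepsilon\zeta^2)}+1/\varepsilon\big)$ | fixed | yes |
| 2 | Theorem 1 | pure | $O\big(\frac{\log N\log K}{\varepsilon\zeta}\big)$ | fixed | no |
| 3 | Theorem 2 | pure | $\Omega\big(\frac{\log N\log K}{\varepsilon\zeta}\big)$ | fixed | any mechanism |
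| 4 | Theorem 4 | pure | $O\big(\frac{\log^{3/2}n\cdot\Lambda\Gamma}{\varepsilon\zeta}\big)$ | adaptive | yes |
| 5 | Theorem 4 | $(\varepsilon,\delta)$ | $O\big(\frac{\log^{3/2}n\cdot\sqrt{\Lambda\ln(2/(\varepsilon\delta))}\,\Gamma}{\varepsilon\zeta}\big)$ | adaptive | yes |

*Table 1. Rows 1–3 take $\beta$ constant and $K\ge 2$. In rows 4–5, $\Lambda=\ln(nN/(\varepsilon\beta))$ and $\Gamma=\ln(Kn\ln(2N)/\beta)$.*

Section 4 presents `ScaleGibbs` (row 2). It runs the exponential mechanism once, over *all finite sequences* of multiplicative updates. The sampled sequence may be very long and far from optimal. We show that it is nevertheless nearly *locally* optimal, to a precision independent of its length, and local optimality is enough for relative accuracy. A packing argument shows that the resulting bound is tight (row 3). Tuning $\zeta$ recovers (1).

Section 5 presents `ScaleOnline` (rows 4–5). Its main ingredient is a purely private sparse vector technique that handles both upward and downward threshold tests. Each domain point is charged only for the successful tests that contain it. The approximate-DP version also reduces the exponent of $\log(1/\delta)$ in (2) from $3/2$ to $1/2$.

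## 4 Optimal Error: The `ScaleGibbs` Algorithm

By Lemma 1, if $g$ has large relative error on a query, then a single multiplicative update raises $\Psi(g)$ substantially. It therefore suffices to find a $g$ that no single update improves by much.

We sample a sequence of updates, which we call a *word*, using the exponential mechanism of McSherry & Talwar (2007). After each update we project $g$ onto a box $[m,M]$. The effect of one record on $\Psi$ then lies in an interval of length $\ln(M/m)$, however many updates touch that record. Cells too heavy for the box are released directly.

The algorithm accepts any countable family $\mathcal F$ with weights $p_f>0$ summing to at most one, and a finite nonempty set $Z\subset(0,1]$ of target relative errors. The basic case is $p_f=1/K$ and $Z=\{\zeta\}$.

> **Algorithm 1: `ScaleGibbs`.** Input: $h,\mathcal F,p,Z,\varepsilon,\beta$.
>
> 1. Set $s=\frac2\varepsilon\ln\frac{2N}\beta$, $\;m=s/N$, $\;M=4Ns$ and $\tau=\frac{\varepsilon}{4\ln(2N)}$.
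> 2. Draw $\tilde h_x=h_x+\mathrm{Lap}(2/\varepsilon)$ independently for each $x$. Let $H=\{x:\tilde h_x>M/2\}$ and $Y=\mathcal X\setminus H$.
> 3. A *letter* is a pair $a=(f,\theta)$ with $f\in\mathcal F$ and $\theta=\pm\zeta/2$ for some $\zeta\in Z$. Its weight is $\pi(a)=p_f/(4|Z|)$. The weight $\pi(\omega)$ of a finite word $\omega$ is the product of the weights of its letters.
> 4. Define $g^\omega\in[m,M]^Y$ recursively. For the empty word, $g^\omega\equiv m$. For $a=(f,\theta)$, obtain $g^{\omega a}$ by clipping each coordinate of $g^\omega e^{\theta f}$ to $[m,M]$.
> 5. Draw $\omega$ with probability proportional to $\pi(\omega)\exp(\tau\Psi(g^\omega))$, where the sum defining $\Psi$ ranges over $Y$.
> 6. Return $\hat h$, equal to $\tilde h$ on $H$ and to $g^\omega$ on $Y$.

**Theorem 1.** Algorithm 1 is $\varepsilon$-DP. Let
$$L_f=\frac{\ln(2N)}{\varepsilon}\,\ln\frac{8|Z|}{\beta p_f}.$$
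For every dataset $h$, with probability at least $1-\beta$, the following hold for all $f\in\mathcal F$.

(a) For every $\zeta\in Z$,
$$|\langle f,\hat h-h\rangle|\le\zeta\langle f,h\rangle+25L_f/\zeta .$$

(b) If $Z=\{2^{-j}:0\le j\le\lceil\log_2N\rceil\}$, then
$$|\langle f,\hat h-h\rangle|\le17\sqrt{L_f\langle f,h\rangle}+48L_f .$$

*Proof.* The letter weights sum to at most $1/2$, so the word weights sum to at most $2$. Since $\Psi$ is bounded on the box, Line 5 defines a probability distribution.

**Privacy.** Line 2 is $\varepsilon/2$-DP. Fix its output. Adding a record in $H$ does not affect Line 5. Adding a record at $x\in Y$ multiplies the unnormalized probability of $\omega$ by $(g^\omega_x)^\tau\in[m^\tau,M^\tau]$. The normalizing constant is multiplied by a number in the same interval. Each probability therefore changes, in either direction, by a factor of at most
$$(M/m)^\tau=(4N^2)^\tau=e^{\varepsilon/2}.$$
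Composition gives $\varepsilon$-DP.

**Local optimality.** The next lemma is where the dependence on $n$ disappears.

**Lemma 2.** Let $\varphi$ be a bounded function on words, and draw $\omega$ from $P(\omega)\propto\pi(\omega)e^{\varphi(\omega)}$. With probability at least $1-\beta'$, every letter $a$ satisfies
$$\varphi(\omega a)-\varphi(\omega)\le\ln\frac1{\beta'\pi(a)} .$$

*Proof.* The map $(\omega,a)\mapsto\omega a$ is injective, so
$$\mathbb E\sum_a\pi(a)e^{\varphi(\omega a)-\varphi(\omega)}=\sum_\omega\sum_aP(\omega a)\le1 .$$
By Markov's inequality, with probability at least $1-\beta'$ the sum inside the expectation is at most $1/\beta'$. Each of its terms is then at most $1/\beta'$. ∎

Apply the lemma conditionally on $\tilde h$, with $\varphi(\omega)=\tau\Psi(g^\omega)$ and $\beta'=\beta/2$. Also, each Laplace variable exceeds $s$ in absolute value with probability $\beta/(2N)$. Hence, with probability at least $1-\beta$,
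$$\|\tilde h-h\|_\infty\le s,\qquad \Psi(g^{\omega a})-\Psi(g^\omega)\le4L_f\quad\text{for all }a=(f,\theta). \tag{3}$$
Assume (3) from now on, and write $g=g^\omega$. Then $h_x\le M$ on $Y$, and $h_x\ge M/2-s\ge Ns$ on $H$. Moreover $s\le2L_f$, because $\ln(2N/\beta)\le\ln(2N)\ln(8/\beta)$ for $N\ge 2$.

**Light cells.** For $x\in Y$, clipping lowers $\psi_x$ by at most $m$. Indeed, $\psi_x$ is nonincreasing on $[M,\infty)$ because $h_x\le M$, and for $t<m$ we have $h_x\ln m-m\ge\psi_x(t)-m$. The total loss from clipping is thus at most $Nm=s$. Lemma 1 and (3) give, for every letter $(f,\theta)$,
$$\theta\langle f,h-g\rangle_Y\le\theta^2\langle f,g\rangle_Y+6L_f .$$
Put $y=\langle f,h\rangle_Y$ and $E=|\langle f,h-g\rangle_Y|$. Choose $\theta=\pm\zeta/2$ so that the left side is nonnegative. Then $E\le\frac\zeta2(y+E)+12L_f/\zeta$. Since $\zeta\le1$,
$$E\le\zeta y+24L_f/\zeta\qquad\text{for every }\zeta\in Z. \tag{4}$$

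**Heavy cells.** Put $y'=\langle f,h\rangle_H$. The sum $\sum_{x\in H}f(x)$ is at most $N$ and at most $y'/(Ns)$. It is therefore at most their geometric mean $\sqrt{y'/s}$. Hence
$$|\langle f,\tilde h-h\rangle_H|\le\sqrt{sy'}\le\sqrt{2L_fy'}\le\zeta y'+\frac{L_f}{2\zeta}. \tag{5}$$
Adding (4) and (5) proves (a).

For (b), note that $y\le NM\le8N^2L_f$. Let $\zeta^*=\min\{1,\sqrt{24L_f/y}\}$, with $\zeta^*=1$ if $y=0$. Then $\zeta^*\ge1/N$, so $Z$ contains some $\zeta\in(\zeta^*/2,\zeta^*]$. With this choice, (4) gives $E\le3\sqrt{24L_fy}+48L_f$. Add the bound $\sqrt{2L_fy'}$ from (5), and use $3\sqrt{24}+\sqrt2<17$. ∎

The basic case of part (a) is row 2 of Table 1. It is optimal up to a constant factor.

**Theorem 2.** There are absolute constants $c,c'>0$ such that the following holds. Let $\zeta\le1/40$, and suppose that
$$\min\{N,K\}\ge\max\{c',\,(\ln N\ln K/\zeta^2)^2\}.$$
Then there is a family of at most $K$ Boolean queries for which every $\varepsilon$-DP, $(\zeta,\alpha,1/2)$-accurate mechanism has $\alpha\ge c\ln N\ln K/(\varepsilon\zeta)$.

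This follows from the packing method of Hardt & Talwar (2010) and Hardt (2011). Ghazi et al. (2025) also give a pure-DP lower bound for relative error. The new part of the characterization is the upper bound, and we prove Theorem 2 in Appendix A.2 for completeness.

Theorem 1 has three immediate consequences, stated for constant $\beta$.

- **Additive error.** Suppose $\|h\|_1\le n$. Taking $\zeta=\min\{1,\sqrt{L_f/n}\}$ in the basic case gives error $O(\sqrt{nL_f}+L_f)$. This is (1) whenever that bound is nontrivial.
- **Learning on overlapping subgroups.** Let the records be labeled examples, let $\mathcal C$ be a finite hypothesis class with losses in $[0,1]$, and let $\mathcal G$ be a finite family of groups. Use one query for the loss of each hypothesis on each group. For $\zeta\le1/2$, minimizing the loss on $\hat h$ within any group gives total empirical loss at most $(1+4\zeta)\mathrm{OPT}+O(\log N\log(2|\mathcal C||\mathcal G|)/(\varepsilon\zeta))$ on that group. The number of records outside the group plays no role.
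- **Graph cuts.** Let $\mathcal X$ be the set of vertex pairs of a graph on $V$ vertices, and give the cut of a nonempty set $S$ weight $1/(V\binom V{|S|})$. One edge-private synthetic graph then preserves every cut within a factor $1\pm\zeta$ and an additive term $O(|S|\log^2V/(\varepsilon\zeta))$.

## 5 Efficient Algorithms for Adaptive Queries

Algorithm 1 needs the workload in advance, and we do not know how to implement Line 5 efficiently. We now perform the updates one at a time, using noisy threshold tests to decide when an update is needed. There may be on the order of $n$ updates, so we cannot charge every record for each of them.

### 5.1 Individual Charging Under Pure Differential Privacy

A *test* is a triple $(v,\sigma,T)$ with $v\in[0,1]^{\mathcal X}$, $\sigma\in\{+1,-1\}$ and $T\in\mathbb R$. It should *fire* when $\sigma(\langle v,h\rangle-T)$ is large. A *caller* chooses tests adaptively from the earlier outcomes. It is *$(C,Q)$-bounded* if, on every possible sequence of outcomes, it makes at most $Q$ tests and
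$$\sum_{\text{tests that fire}}v(x)\le C\qquad\text{for every }x\in\mathcal X .$$

Charging in this way under approximate DP is due to Kaplan et al. (2021), with a general treatment by Cohen & Lyu (2023). The parameter $\delta$ covers transcripts in which one record lies in many tests that narrowly fail to fire. We handle these transcripts by perturbing the histogram with noise that is almost always zero.

> **Algorithm 2: `PureMonitor`.** Input: $h$, $C\ge1$, $\varepsilon$, and $\rho\in(0,1/8]$.
>
> 1. Set $\gamma=\varepsilon/8$, $\;k=\big\lceil\frac1\gamma\ln\frac3{\rho\gamma^2}\big\rceil$ and $\eta=\min\big\{\frac1{8k},\sqrt{\frac\gamma{2kC}}\big\}$.
> 2. Draw $\xi^{+},\xi^{-}\in\mathbb Z^{\mathcal X}$ with all $2N$ entries independent. Each entry is set to $0$ with probability $1-\rho$. Otherwise it is drawn from the discrete Laplace law $q(j)=\tanh(\gamma/2)e^{-\gamma|j|}$.
> 3. On each test $(v,\sigma,T)$, use fresh randomness to fire with probability
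> $$\frac1{1+\exp\big(-\sigma\eta(\langle v,h+\xi^\sigma\rangle-T)\big)} .$$

**Theorem 3.** For every $(C,Q)$-bounded caller, the following hold.

(a) The sequence of outcomes is $\varepsilon$-DP.

(b) If Line 2 is replaced by $\xi^\pm=0$, the sequence of outcomes is $(\varepsilon,8\rho)$-DP.

(c) Let $w=\ln(2Q/\beta)/\eta$. With probability at least $1-\beta/2-2N\rho$, every test that fires has $\sigma(\langle v,h\rangle-T)\ge-w$, and every other test has $\sigma(\langle v,h\rangle-T)\le w$. For the variant in (b), the probability is at least $1-\beta/2$.

*Proof.* The idea is that a transcript whose likelihood is steep in some coordinate is far more likely a little further along that coordinate. The rare perturbation then accounts for most of its probability.

**Lemma 3.** Let $\lambda:\mathbb R\to(-\infty,0]$ be twice continuously differentiable. Suppose that $|\lambda''(t)|\le\gamma/k$ whenever $|\lambda'(t)|\le4\gamma$. Let $\xi$ be distributed as one entry in Line 2, and let $W(t)=\mathbb E\,e^{\lambda(t+\xi)}$. Then $W(t)\le e^{4\gamma}W(t')$ for all integers $t,t'$ with $|t-t'|=1$.

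*Proof.* Write
$$W(t)=(1-\rho)e^{\lambda(t)}+\rho G(t),\qquad G(t)=\sum_{u\in\mathbb Z}q(u-t)e^{\lambda(u)}.$$
Comparing term by term, $G(t)\le e^\gamma G(t')$. If $\lambda(t)-\lambda(t')\le4\gamma$, the claim follows.

Suppose instead that $\lambda(t)-\lambda(t')>4\gamma$. By reflection we may take $t=t'+1$. The mean value theorem gives $t_0\in(t',t)$ with $\lambda'(t_0)>4\gamma$. To fall below $2\gamma$, the function $\lambda'$ must cross $[2\gamma,4\gamma]$, where its rate of change is at most $\gamma/k$. Such a crossing takes an interval of length at least $2k$. Hence $\lambda'\ge2\gamma$ on $[t_0,t_0+2k]$, which contains $[t,t+k]$.

It follows that $\lambda(t+k)\ge\lambda(t)+2\gamma k$. Using $\tanh(\gamma/2)\ge\gamma/3$ and the definition of $k$,
$$G(t)\ge q(k)e^{\lambda(t+k)}\ge\frac\gamma3e^{\gamma k}e^{\lambda(t)}\ge\frac{e^{\lambda(t)}}{\rho\gamma}.$$
Therefore $W(t)\le(1+\gamma)\rho G(t)\le e^{2\gamma}\rho G(t')\le e^{2\gamma}W(t')$. ∎

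To prove (a), fix the caller's coins and a complete sequence of outcomes $o_i\in\{0,1\}$, where $1$ means firing. These determine all the tests $(v_i,\sigma_i,T_i)$. Since $\xi^+$ and $\xi^-$ are independent, the probability of the sequence is a product of two expectations, one for each sign.

Let $h$ and $h'$ differ at $x$. Fix a sign $\sigma$ and all entries of $\xi^\sigma$ other than $\xi^\sigma_x$. Let $P_i(t)$ be the firing probability of test $i$ when the perturbed count at $x$ equals the real number $t$. Summing only over tests of sign $\sigma$, define
$$\lambda(t)=\sum_i\big[o_i\ln P_i(t)+(1-o_i)\ln(1-P_i(t))\big].$$
Differentiation gives $\lambda'=\sigma\eta\sum_iv_i(x)(o_i-P_i)$, and
$$|\lambda''|=\eta^2\sum_iv_i(x)^2P_i(1-P_i)\le\eta^2\sum_iv_i(x)P_i=\eta^2\sum_iv_i(x)o_i-\sigma\eta\lambda'\le\eta^2C+\eta|\lambda'| .$$
The last equality uses that all these tests have the same sign, which is why we keep two noise vectors.

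When $|\lambda'|\le4\gamma$, the choice of $\eta$ makes each of the final two terms at most $\gamma/(2k)$. So Lemma 3 applies. Averaging over the remaining entries of $\xi^\sigma$, the factor for sign $\sigma$ changes by at most $e^{4\gamma}$ between $h$ and $h'$. The two factors together change by at most $e^{8\gamma}=e^\varepsilon$.

For (b), observe that this argument needed noise only at $x$. On any input, the noiseless variant is within total variation distance $2\rho$ of the variant with noise only at $x$. It therefore satisfies Definition 1 with $\delta=2\rho(1+e^\varepsilon)\le8\rho$.

For (c), both noise vectors vanish with probability at least $1-2N\rho$. Given this event and any history, the next test violates the stated condition with probability at most $e^{-\eta w}=\beta/(2Q)$. A union bound completes the proof. ∎

Writing $\ell=\ln(1/(\rho\varepsilon))$, the noise scale of the monitor is
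$$1/\eta=O\big((\ell+\sqrt{C\ell})/\varepsilon\big). \tag{6}$$

### 5.2 The `ScaleOnline` Algorithm

A typical record takes part in few multiplicative updates, but some records may take part in many. When a domain point exhausts its allowance, we move it to the next *level*, where it is estimated afresh. We will show that at most half of the records reaching a level ever leave it. Ghazi et al. (2025) also peel the domain in $O(\log n)$ rounds. Here all levels run concurrently, so the queries need not be known in advance.

> **Algorithm 3: `ScaleOnline`.** Input: $h$, a public size bound $n\ge2$, the number of queries $K$, and $\zeta,\varepsilon,\beta$.
>
> 1. Set $\theta=\zeta/4$, $\;J=\lfloor\log_2n\rfloor+1$, $\;C_0=4\ln(nN)/\theta^2$ and $U=\lfloor2n\ln(nN)\rfloor+J$.
> 2. Start `PureMonitor` with $C=J(C_0+1)$ and $\rho=\beta/(4N)$. Let $Q=2(KJ+U+1)$ and $w=\ln(2Q/\beta)/\eta$.
> 3. Place every $x$ at level $0$, with $g_x=1/N$ and $c_x=0$.
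> 4. On query $f$, for $j=0,\dots,J-1$, repeat the following.
>    - Let $v$ equal $f$ on the points at level $j$, and $0$ elsewhere.
>    - Submit the test $(v,+1,(1+2\theta)\langle v,g\rangle+2w)$. If it does not fire, submit $(v,-1,(1-2\theta)\langle v,g\rangle-2w)$.
>    - If neither test fires, proceed to the next $j$.
>    - If the test of sign $\sigma$ fires, *update* $g\leftarrow ge^{\sigma\theta v}$ and $c\leftarrow c+v$. Then move each $x$ with $c_x\ge C_0$ up one level, resetting $g_x=1/N$ and $c_x=0$.
>    - After the $(U+1)$-st update overall, abort, and answer $0$ to this and all later queries.
> 5. Answer $a_f=\sum_{x:\,\mathrm{level}(x)<J}f(x)g_x$, and wait for the next query.

**Theorem 4.** Algorithm 3 is $\varepsilon$-DP. On datasets with at most $n$ records, it is $(\zeta,\alpha,\beta)$-accurate for $K$ adaptively chosen queries, with
$$\alpha=O\Big(\frac{\log^{3/2}n\cdot\Lambda\Gamma}{\varepsilon\zeta}\Big),\qquad\Lambda=\ln\frac{nN}{\varepsilon\beta},\qquad\Gamma=\ln\frac{Kn\ln(2N)}\beta .$$
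For every $\delta\in(0,1)$ there is an $(\varepsilon,\delta)$-DP variant in which the factor $\Lambda$ is replaced by $\sqrt{\Lambda\ln(2/(\varepsilon\delta))}$.

*Proof.* The algorithm reads $h$ only through the monitor. On every run, a point accumulates charge less than $C_0+1$ at each of the levels $0,\dots,J-1$, and points at level $J$ are never tested. At most $KJ$ iterations end without a firing, and at most $U+1$ end with one. The algorithm and the analyst together thus form a $(C,Q)$-bounded caller. Privacy follows from Theorem 3(a).

For accuracy, assume the event of Theorem 3(c), which has probability at least $1-\beta$. Note that $w\ge1/\eta\ge\sqrt C\ge2/\theta$.

**Every update makes progress.** Let $A=\langle v,h\rangle$ and $B=\langle v,g\rangle$ just before an update. Its *gain* is the change in $\Psi$ before any resets.

If $\sigma=+1$, then $A\ge(1+2\theta)B+w$. By Lemma 1, the gain is at least
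$$\theta\big(A-(1+\theta)B\big)\ge\theta\cdot\frac{\theta A+(1+\theta)w}{1+2\theta}\ge\frac{\theta^2A}2+1 .$$
If $\sigma=-1$, then $A\le(1-2\theta)B-w$. The gain is at least
$$\theta\big((1-\theta)B-A\big)\ge\theta^2B+\theta w\ge\frac{\theta^2A}2+1 .$$

**The levels shrink geometrically.** Let $n_j$ be the sum of $h_x$ over points that ever reach level $j$. Let $U_j$ be the number of updates made at level $j$.

For a fixed point $x$ that reaches level $j$, its contributions to the gains at that level telescope to $\psi_x(t)-\psi_x(1/N)$ for some $t>0$. We always have $\psi_x(t)\le h_x\ln n$, so this difference is at most $h_x\ln(nN)+1/N$. The total gain at level $j$ is therefore at most $n_j\ln(nN)+1$.

On the other hand, each point that leaves level $j$ has accumulated charge at least $C_0$ there. The values of $A$ over the updates at level $j$ thus sum to at least $C_0n_{j+1}$. Since $\theta^2C_0/2=2\ln(nN)$, we obtain
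$$2n_{j+1}\ln(nN)+U_j\le n_j\ln(nN)+1 .$$
If $U_j=0$, then $n_{j+1}=0$. Otherwise this inequality gives $n_{j+1}\le n_j/2$. Hence $n_j\le n2^{-j}$ for all $j$. In particular $n_J<1$, so no record reaches level $J$. Also $\sum_jU_j\le2n\ln(nN)+J$, so there are at most $U$ updates and the algorithm does not abort.

**The answers are accurate.** When the algorithm finishes level $j$ for a query, neither test has fired. Therefore
$$|\langle v,h-g\rangle|\le2\theta\langle v,g\rangle+3w .$$
Work on higher levels changes neither the points at level $j$ nor their weights. Summing over $j<J$ and using $n_J=0$,
$$|a_f-\langle f,h\rangle|\le\frac\zeta2a_f+3wJ .$$
Substituting $a_f\le\langle f,h\rangle+|a_f-\langle f,h\rangle|$ gives $|a_f-\langle f,h\rangle|\le\zeta\langle f,h\rangle+6wJ$.

It remains to bound $6wJ$. We have $C=O(\Lambda\log n/\zeta^2)$, $\ln(2Q/\beta)=O(\Gamma)$ and $\ell=O(\Lambda)$. By (6),
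$$6wJ=O\Big(\frac{\log^{3/2}n\cdot\sqrt{\Lambda\ell}\;\Gamma}{\varepsilon\zeta}\Big), \tag{7}$$
which proves the pure-DP bound.

For approximate DP, use the noiseless monitor with $\rho=\delta/8$ when $\delta/8\ge\beta/(4N)$, and keep the pure algorithm otherwise. In both cases $\ell=O(\Lambda)$ and $\ell\le\ln(8/(\varepsilon\delta))$. Theorem 3 and (7) give the claim. ∎

### 5.3 Computational Efficiency

We count unit-cost real operations, including exponentials and exact sampling. Each test and each update costs $O(N)$. Algorithm 3 therefore answers all $K$ queries using $O(NQ)=O(N(K\log n+n\log(nN)))$ operations.

For a fixed workload, it also yields synthetic data. Cycle through the workload until a whole pass causes no update, then release $g$ restricted to the levels below $J$. If the algorithm aborts, release zero. At most $U+1$ passes are needed, so we run it with $K(U+1)$ in place of $K$. This changes $\Gamma$ by only a constant factor. The released histogram reproduces every answer of the last pass, so it has the accuracy in Theorem 4.

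### 5.4 Limitations

Our only implementation of the optimal Algorithm 1 is rejection sampling, which can take exponential time. Algorithm 3 loses a factor $\log^{3/2}n$ and has larger arguments inside its logarithms. We do not know whether efficiency or adaptivity forces any of this loss.

Algorithm 3 runs in time polynomial in $N$ rather than $\log N$. For general workloads, running time polynomial in $\log N$ is ruled out if one-way functions exist (Ullman, 2013). Finally, Theorem 2 concerns worst-case workloads, and particular families may admit smaller error.

## A Appendix

### A.1 Additional Related Work

**Relative error.** Xiao et al. (2011) adapt the noise on each query to its magnitude. Li et al. (2026) study relative error in continual release, where the data arrive over time. We consider a fixed dataset and arbitrary queries.

**Private local search.** Gupta et al. (2010) perform local search by calling the exponential mechanism at each step and composing over the steps. Hardt et al. (2012) select multiplicative updates in the same way. Algorithm 1 selects the entire sequence in one call, and Lemma 2 replaces the usual comparison with a global optimum.

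**Pure privacy from nearby inputs.** The idea of obtaining pure privacy by letting nearby datasets contribute probability to an output appears in Fitzsimons (2026) and Zou (2026), and we claim no novelty for input smoothing as such. What Theorem 3 adds is the inequality $|\lambda''|\le\eta^2C+\eta|\lambda'|$. It makes the cost of smoothing depend on the charge of a single point rather than on the total number of updates.

**Individual charging.** Ghazi et al. (2024) use subsampling to obtain pure DP for repeated above-threshold tests with individual charging. Their argument starts from a one-sided guarantee under the addition of a record. Below-threshold tests, which we need in order to correct overestimates, satisfy the opposite one-sided guarantee. Theorem 3 treats both directions, with noise that grows as $\sqrt C$.

### A.2 Proof of Theorem 2

We use the following bound (Matoušek & Vondrák, 2008, Proposition 7.3.2). For even $t$ and an integer $0\le a\le t/8$,
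$$\Pr[\mathrm{Bin}(t,1/2)\ge t/2+a]\ge\tfrac1{15}e^{-16a^2/t}. \tag{8}$$

Set
$$r=\Big\lfloor\frac{\ln K}{1600\zeta^2}\Big\rfloor,\qquad D=\Big\lfloor\frac Nr\Big\rfloor,\qquad b=\Big\lfloor\frac{\ln N}{8\varepsilon}\Big\rfloor,\qquad n=rb .$$
For $c'$ large enough, the hypotheses imply $\zeta r\ge1$, $\;b\ge1$, $\;D\ge4\sqrt N$, $\;K^{1/4}\ge15$ and $2r\ln N<\sqrt K$.

**The datasets.** At most $2^rD^{r/2}$ strings in $[D]^r$ lie at Hamming distance less than $r/2$ from a given string. Greedy selection therefore gives a code with minimum distance at least $r/2$ and size at least $(D/4)^{r/2}\ge N^{r/4}$. Identify $[r]\times[D]$ with a subset of $\mathcal X$. For each codeword $u$, let $h^u$ contain $b$ copies of each point $(i,u_i)$, for a total of $n$ records.

**The queries.** Let $f$ be a uniformly random Boolean function on $\mathcal X$. For codewords $u,u'$ at distance $\Delta\ge r/2$, the quantity $\langle f,h^u-h^{u'}\rangle/b$ is distributed as $\mathrm{Bin}(2\Delta,1/2)-\Delta$. Apply (8) with $t=2\Delta\ge r$ and $a=\lfloor4\zeta r\rfloor+1\le5\zeta r\le r/8$. This gives
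$$\Pr\big[\langle f,h^u-h^{u'}\rangle>4\zeta n\big]\ge\tfrac1{15}e^{-400\zeta^2r}\ge K^{-1/2}.$$
Draw $K$ such queries independently. The probability that some pair of codewords is separated by none of them is at most $N^{2r}e^{-\sqrt K}<1$. Fix a family that separates every pair by more than $4\zeta n$.

**Packing.** Suppose that $\alpha\le\zeta n$. An accurate output on $h^u$ has error at most $2\zeta n$ on every query, so the sets of accurate outputs for different codewords are disjoint. Each $h^u$ is at distance $n$ from the empty dataset. By group privacy, each of these sets has probability at least $e^{-\varepsilon n}/2$ when the input is empty. Hence
$$1\ge\tfrac12N^{r/4}e^{-\varepsilon n}\ge\tfrac12N^{r/8},$$
which is false for large $c'$. We conclude that $\alpha>\zeta rb=\Omega(\ln N\ln K/(\varepsilon\zeta))$. ∎
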